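# Nonexistence of Gap-Free Borel Duals for Continuous Programming over Piecewise Smooth or Absolutely Continuous Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fritz John type duals were introduced into continuous programming to obtain duality without a regularity condition. It is shown that, over piecewise smooth or absolutely continuous arcs, no dual whose constraints and objective are Borel in the data and the multipliers can achieve this. Every such dual that satisfies weak duality has a gap at some solvable problem with a convex quadratic objective and linear constraints with $C^\infty$ coefficients. For convex problems over $W^{1,p}$, $1<p\le\infty$, a gap-free Borel dual does exist. Without convexity, one polynomial isoperimetric problem with variable boundary values rules out gap-free Borel duals in all these classes. It also rules out Borel necessary and sufficient multiplier conditions for a local minimum. Finally, a nonconvex polynomial problem with bounded velocities is given whose optimal arcs have corners accumulating on any prescribed compact nowhere dense set.

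**Key words:** Fritz John type duality; Regularity condition; Duality gap; Suslin set; Natural boundary conditions

## 1. INTRODUCTION

A duality theorem replaces the assertion that no feasible point is better than a given one by the assertion that certain multipliers exist. The classical theorems need a constraint qualification, and much work has gone into removing it. Weir and Mond [1] based a dual on the Fritz John conditions for this purpose. Borwein and Wolkowicz [2] regularized convex programs by passing to a minimal face, which is defined through the unknown feasible set. For semidefinite programs, Ramana [3] replaced this reference to the feasible set by explicit constraints on additional multipliers. Hu [4] has recently given such a dual for second-order cone programs using only Lorentz cones.

Duality for variational problems was developed over piecewise smooth arcs by Mond and Hanson [5] and Chandra *et al.* [6], and over absolutely continuous arcs by Rockafellar [7], in each case under regularity conditions. Shindin and Weiss [8] treat continuous linear programs with constant coefficients under a Slater type condition. Dmitruk and Osmolovskii [9] give necessary conditions for a nonregular mixed constraint. Husain *et al.* [10] proposed a Fritz John type dual in order to dispense with regularity. Their strong duality theorem still rests on a closed range hypothesis, and their proof of weak duality uses a strict inequality that linear constraints do not supply. This leaves the question whether some other dual, possibly with many more multipliers, works without any such hypothesis.

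In this paper we answer the question for *Borel duals*. Their multipliers may be functions, measures, distributions or sequences of these, subject to arbitrary Borel relations with the data. We prove the following.

(i) Over piecewise smooth arcs, no Borel dual is gap-free for convex quadratic problems with smooth linear equality constraints (Theorem 1). Over absolutely continuous arcs the same holds with one state variable and one smooth linear inequality (Theorem 2).

(ii) Over $W^{1,p}$ with $p>1$, convex problems have a gap-free Borel dual (Theorem 3). This is a sequential multiplier rule of a familiar kind, compare Thibault [11]. It is included to locate the dividing line.

(iii) The value function of one nonconvex polynomial isoperimetric problem contains, as slices, all functions from $[0,1]$ to $[-1,0]$ with Suslin epigraph. In every class of arcs between $C^1$ and $W^{1,1}$, this problem has no gap-free Borel dual and no Borel necessary and sufficient multiplier rule (Theorem 4 and Corollary 2).

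(iv) For a polynomial problem with bounded velocities and equality constraints affine in the velocity, the corners of every optimal arc can accumulate on a set of positive measure (Theorem 5).

The use of non-Borel sets to exclude characterizations is well established in analysis; see Becker [12]. Non-Borel value functions are known in dynamic programming with Borel data [13], and non-subanalytic ones in optimal control with analytic data [14]. We know of no earlier result of type (i) or (iii). In Section 4 we borrow Richardson's device of detecting integers by sines [15], and the device of storing information in the digits of a constant, used for example by Bournez and Pouly [16]. Concerning (iv), Sussmann [17] proved that for analytic control-affine systems with one input, every reachable point is reached by a control that is analytic on an open dense set. He left open how much more is true. Theorem 5 shows that with several inputs such a set may be forced to have arbitrarily small measure. It does not settle the case of one input.

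## 2. STATEMENT OF THE PROBLEMS AND PRELIMINARIES

We study the problem of [6] and [10].

**(CEP):** Minimize
$$J(x)=\int_I\Big\{f(t,x,\dot x)+\big(x^TB(t)x\big)^{1/2}\Big\}\,dt$$
subject to
$$x(a)=\alpha,\quad x(b)=\beta,\qquad g(t,x,\dot x)\le0,\quad h(t,x,\dot x)=0\quad\text{a.e. on } I,$$
where

(i) $I=[a,b]$, the functions $f,g,h,B$ are of class $C^\infty$, and $B(t)$ is positive semidefinite;

(ii) $x:I\to\mathbb R^n$ ranges over a specified class of arcs: $C^1$, $PS$ or $W^{1,p}$, $1\le p\le\infty$.

Here $PS$ is the class of piecewise smooth arcs, which are continuous and are $C^1$ on each closed piece of some finite partition. The class $W^{1,1}$ consists of all absolutely continuous arcs. The problem is *convex* if $f$ and the components of $g$ are convex in $(x,\dot x)$ and $h$ is affine in $(x,\dot x)$. In that case $J$ is well defined with values in $(-\infty,\infty]$.

A Polish space is a separable completely metrizable space, and a standard Borel space is a Borel subset of one. For fixed dimensions, the data of (CEP) form a Polish space in the $C^\infty$ topology, and so do the convex data.

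**Definition:** Let $(P_\tau)$ be a family of problems indexed by a Polish space $T$, with optimal values $V(\tau)$. A *Borel dual* of the family consists of a standard Borel space $Y$ of dual variables, a Borel set $\Gamma\subset T\times Y$, and a Borel function $\Phi:\Gamma\to[-\infty,\infty]$. Its value is
$$V^*(\tau)=\sup\{\Phi(\tau,\lambda):(\tau,\lambda)\in\Gamma\}.$$
It satisfies *weak duality* if $V^*\le V$ on $T$, and it is *gap-free* if $V^*=V$ on $T$.

Dual attainment is not required. Piecewise smooth functions, measurable functions, measures and distributions form standard Borel spaces, and so do countable products of these. Pointwise relations, differential equations, integrals and limits give Borel conditions. Hence the Wolfe, Mond–Weir and Fritz John type duals of [5], [6] and [10] are Borel duals. The same is true of any extension of them by a chain of auxiliary multipliers of fixed countable length, each step of which is verified by Borel relations. A formulation that refers to the primal feasible set itself, for instance through its minimal face, need not be a Borel dual.

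A subset of a Polish space is *Suslin* (or analytic) if it is the projection of a Borel subset of its product with a Polish space. We use three classical facts from [18].

**(F1)** Some Suslin set $S_0\subset[0,1]$ has a complement that is not Suslin. Every Suslin subset of $[0,1]^2$ is the projection of a $G_\delta$ subset of $[0,1]^3$. (Section 14 of [18].)

**(F2)** In the space of nonempty compact subsets of a nondegenerate compact interval, with the Hausdorff metric, the countable sets do not form a Suslin set. (Hurewicz's theorem, 27.5 of [18].)

**(F3)** If a Suslin subset of $2^{\mathbb Q}$ consists of well-ordered subsets of $\mathbb Q$, their order types are bounded by a countable ordinal. (The boundedness theorem, Section 31.A of [18].)

**Lemma 1:** *Suppose that $V$ takes only two values $c<c'$, and let a Borel dual satisfy weak duality. Then $\{V^*>c\}$ is a Suslin subset of $\{V=c'\}$. If $\{V=c'\}$ is not Suslin, there is a $\tau$ with $V(\tau)=c'$ and $V^*(\tau)\le c$.*

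*Proof.* The set $\{V^*>c\}$ is the projection of the Borel set $\{\Phi>c\}\subset\Gamma$. Weak duality gives the inclusion, which must be strict if the larger set is not Suslin. □

**Remark:** Finitely additive multipliers do not escape this argument. Suppose that the dual variables also have a component in a compact Hausdorff space, such as a countable product of weak\* closed balls of $(L^\infty)^*$. Suppose also that the sets $\{\Phi>c\}$ are formed from closed sets by countable unions and intersections. These sets are then $K$-analytic, so their projections to $T$ are Suslin [19]. Lemma 1, and every gap statement below, therefore holds for such duals as well.

## 3. DUALITY FOR CONVEX PROBLEMS

**Theorem 1 (Piecewise smooth arcs):** *There is a family $(P_K)$ of problems (CEP), with data depending in a Borel way on $K$, that has the following properties over both $C^1$ and $PS$.*

*(a) Each $P_K$ has three state variables, four homogeneous linear equality constraints, zero boundary values and a nonnegative convex quadratic objective. Its minimum is attained and equals $0$ or $1$.*

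*(b) For every Borel dual satisfying weak duality, there is a $K$ for which the zero arc is optimal, $V(K)=1$ and $V^*(K)\le0$.*

*Proof.* Let $I=[0,2]$ and $\rho(t)=t(2-t)$. For $j\ge1$ put
$$M_j=\Big[\frac1{2j+1},\frac1{2j}\Big],\qquad N_j=\Big[\frac1{2j+2},\frac1{2j+1}\Big].$$
Let $K$ range over the nonempty compact subsets of $[1/3,2/3]$. Let $K_j$ be its image under the increasing affine map of $[0,1]$ onto $N_j$, and put
$$U_K=\bigcup_j\big(\operatorname{int}N_j\setminus K_j\big).$$
Fix a smooth $\psi\ge0$ that is positive exactly on $\bigcup_j\operatorname{int}M_j$.

Enumerate the bounded open intervals $O_i$ with rational end points. Choose smooth $\chi_i\ge0$, positive exactly on $O_i$, with $\|\chi_i\|_{C^i}\le2^{-i}$. Let $\varphi=\varphi_K$ be the sum of those $\chi_i$ for which $\overline{O_i}\subset U_K$. It is smooth, nonnegative, and positive exactly on $U_K$. Each condition $\overline{O_i}\subset U_K$ is open in $K$, so $K\mapsto\varphi_K$ is a Borel map into $C^\infty(I)$.

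**($P_K$):** Minimize $\frac{15}{16}\int_0^2(x_3-\rho)^2dt$ subject to $x(0)=x(2)=0$ and
$$\rho\dot x_3=\dot\rho x_3,\qquad \psi(\dot x_1-x_3)=0,\qquad x_2=\varphi\dot x_1,\qquad \varphi\dot x_2=\dot\varphi x_2. \tag{1}$$

The zero arc is feasible and has objective value $1$.

Suppose that $K$ is countable and that $x\in PS$ is feasible. The first equation gives $x_3=\eta\rho$ for a constant $\eta$. Choose $j$ so large that $x$ is $C^1$ on $M_{j+1}\cup N_j\cup M_j$. By the second equation, $\dot x_1=\eta\rho$ at both end points of $N_j$. By the last two equations, $\dot x_1=x_2/\varphi$ is locally constant on $U_K\cap N_j$. The continuous function $\dot x_1$ thus takes only countably many values on $N_j$, and so is constant there. Since $\rho$ is strictly increasing on $N_j$, we get $\eta=0$. Hence $V(K)=1$.

Suppose that $K$ is uncountable. Then each $K_j$ carries a probability measure without atoms. Define $u=\rho$ on each $M_j$ and $u(0)=0$. On $N_j$, let $u$ pass between the end values of $\rho$ as an affine function of the distribution function of that measure. Then $u$ is continuous on $[0,1/2]$ and locally constant on $U_K$. Extend it continuously to $I$ with $\int_Iu\,dt=0$, and put
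$$x_1(t)=\int_0^tu\,ds,\qquad x_2=\varphi u,\qquad x_3=\rho.$$
We have $\dot x_2=\dot\varphi u$ everywhere. On $U_K$ this holds because $u$ is locally constant, and at a zero of $\varphi$ it follows from the difference quotient and the continuity of $u$. So $x$ is a $C^1$ arc satisfying (1) and the boundary conditions, and $J(x)=0$.

This proves (a), and shows that $V(K)=1$ exactly when $K$ is countable. Part (b) follows from (F2) and Lemma 1. □

The preceding proof uses the continuity of the velocity. The next theorem shows that passing to absolutely continuous arcs does not remove the obstruction.

**Theorem 2 (Absolutely continuous arcs):** *There is a family $(P_A)_{A\subset\mathbb Q}$ of problems (CEP) over $W^{1,1}$, with data depending continuously on $A\in2^{\mathbb Q}$, that has the following properties.*

*(a) Each $P_A$ has one state variable, one homogeneous linear inequality constraint, zero boundary values and a nonnegative convex quadratic objective. Its minimum is attained. It equals $1$ if $A$ is well ordered, and $0$ otherwise.*

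*(b) For every Borel dual satisfying weak duality, there is a countable ordinal such that $V^*(A)\le0<1=V(A)$ for every well-ordered $A$ of larger order type.*

*Proof.* Let $I=[-1,3]$. Index the bounded complementary intervals of the Cantor ternary set as $G_q$, $q\in\mathbb Q$, preserving their order. Choose smooth nonnegative functions as follows:

- $\gamma_q$ has compact support in $G_q$ and integral $1$;
- $\omega$ has support in $[1,2]$ and integral $1$;
- $\chi_q$, $\chi_-$ and $\chi_+$ are positive exactly on $G_q$, $[-1,0)$ and $(1,3]$, respectively.

Take the $\chi_q$ so small that $\sum\chi_q$ and $\sum\chi_q\gamma_q$ converge absolutely in every $C^k$ norm. Put
$$\varphi=\chi_++\sum_{q\in\mathbb Q}\chi_q,\qquad \psi_A=-\chi_-+\sum_{q\in A}\chi_q\gamma_q .$$
The map $A\mapsto\psi_A$ is continuous into $C^\infty(I)$.

**($P_A$):** Minimize $\int_I\omega\,(x-1)^2dt$ subject to $x(-1)=x(3)=0$ and $\varphi\dot x\le\psi_Ax$.

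Since the Cantor set has measure zero, the constraint says that
$$x\le0\ \text{ on }[-1,0],\qquad \dot x\le\gamma_Ax\ \text{ a.e. on }[0,3],\qquad\text{where }\gamma_A=\sum_{q\in A}\gamma_q. \tag{2}$$

Let $A$ be well ordered, and suppose that a feasible arc has $x(t_1)>0$. Let $t_0\ge0$ be its last zero before $t_1$. Among the $q\in A$ for which $G_q$ meets $(t_0,\infty)$ there is a least one, if there are any. Hence a sufficiently short interval $(t_0,t_0+\delta)\subset(t_0,t_1)$ meets at most one $G_q$ with $q\in A$, and $\gamma_A$ is bounded on it. Gronwall's inequality gives $x\le0$ there, a contradiction. Thus every feasible arc is nonpositive, and the zero arc is optimal with value $1$.

If $A$ is not well ordered, take $q_1>q_2>\cdots$ in $A$. The intervals $G_{q_j}$ converge to a point $t_*\ge0$ from the right. Define
$$x(t)=\begin{cases}0,&t\le t_*,\\[2pt] \exp\big(-\sum_j\int_t^2\gamma_{q_j}\,ds\big),&t_*<t\le2,\\[2pt] 3-t,&2\le t\le 3.\end{cases}$$
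On $(t_*,2]$ this function is smooth and nondecreasing, and it tends to $0$ as $t\downarrow t_*$. It is therefore absolutely continuous on $I$. It satisfies (2) and equals $1$ on $[1,2]$, so $J(x)=0$.

This proves (a). By Lemma 1, $\{V^*>0\}$ is a Suslin family of well-ordered sets, so (b) follows from (F3). □

Every countable ordinal is the order type of a subset of $\mathbb Q$, so the gap in (b) always occurs.

We now turn to $W^{1,p}$ with $1<p\le\infty$, and write $p'$ for the conjugate exponent. Let $\Lambda$ be the convex set of continuous functions $\lambda=(y,z,w,c,\mu,\pi)$ on $I$ such that $y\ge0$, $w^TBw\le1$ and
$$f(t,x,v)+x^TBw+y^Tg(t,x,v)+z^Th(t,x,v)\ \ge\ c+\mu^Tx+\pi^Tv\quad\text{for all }(t,x,v). \tag{3}$$
Let $x^0$ be the affine arc from $\alpha$ to $\beta$, and put
$$\ell_\lambda(x)=\int_I(c+\mu^Tx+\pi^T\dot x)\,dt,\qquad \Phi_k(\lambda)=\ell_\lambda(x^0)-k\min_{e\in\mathbb R^n}\Big\|\pi-\int_a^{\,\cdot}\mu\,ds-e\Big\|_{p'} .$$

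**(SD):** Maximize $\limsup_{k\to\infty}\Phi_k(\lambda_k)$ subject to $\lambda_1,\lambda_2,\ldots\in\Lambda$.

The constraints are closed, and each $\Phi_k$ is continuous, in the data and the multipliers. So (SD) is a Borel dual.

**Theorem 3 (Weak and strong duality for $p>1$):** *For every convex problem (CEP) over $W^{1,p}$, $1<p\le\infty$, the value of (SD) equals the value $V$ of (CEP) and is attained.*

*Proof.* Let $X_k$ be the set of arcs with the prescribed end points and $\|\dot x-\dot x^0\|_p\le k$. It is convex and weakly compact (weak\* compact if $p=\infty$). Integration by parts gives $\Phi_k(\lambda)=\min_{X_k}\ell_\lambda$. For feasible $x$, (3) and the generalized Schwarz inequality give $\ell_\lambda(x)\le J(x)$. Since $x\in X_k$ for large $k$, weak duality follows.

We claim that $\sup_\Lambda\ell_\lambda(x)$ equals $J(x)$ if $x\in X_k$ is feasible, and $+\infty$ if it is not. Denote the left side of (3) by $L$. Take $w=x/(x^TBx+1/M)^{1/2}$, with $M>0$, and any continuous $v$, $y\ge0$ and $z$. By convexity, the tangent plane of $L$ at $(x(t),v(t))$ defines an element of $\Lambda$. Therefore
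$$\sup_\Lambda\ell_\lambda(x)\ge\int_I\big\{L(t,x,v)+L_v(t,x,v)(\dot x-v)\big\}\,dt. \tag{4}$$
By dominated convergence, (4) persists for bounded measurable $v$, $y\ge0$ and $z$.

Where $|\dot x|\le M$, take $v=\dot x$, $y=Ng^+(t,x,\dot x)$ and $z=Nh(t,x,\dot x)$, with $N>0$. Elsewhere take $v,y,z$ to be zero. As $M\to\infty$, the right side of (4) tends by monotone convergence to
$$J(x)+N\int_I(|g^+|^2+|h|^2)\,dt.$$
Letting $N\to\infty$ proves the claim.

The function $\ell_\lambda(x)$ is affine in each argument and continuous on the compact convex set $X_k$. The minimax theorem [20] therefore gives
$$\sup_\Lambda\Phi_k=\min_{X_k}\sup_\Lambda\ell_\lambda\ge V.$$
Choose $\lambda_k$ with $\Phi_k(\lambda_k)\ge\min(V,k)-1/k$. This sequence has dual objective $V$. □

A Borel dual for all convex data restricts to a Borel dual of each family in Theorems 1 and 2. We obtain the following classification.

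**Corollary 1:** *Among the classes $C^1$, $PS$ and $W^{1,p}$, $1\le p\le\infty$, convex problems (CEP) have a gap-free Borel dual in all dimensions if and only if the class is $W^{1,p}$ with $p>1$.*

## 4. POLYNOMIAL PROBLEMS

Without convexity, neither Lipschitz arcs nor polynomial data restore duality. The constructions use two devices. Polynomials have real coefficients, and $0\in\mathbb N$.

**(D1)** For $E\subset\mathbb N$ let $\theta_E=\sum_{j\in E}2\cdot4^{-j-1}$. The fractional part of $4^j\theta_E$ lies in $[1/2,2/3]$ if $j\in E$, and in $[0,1/6]$ otherwise. Hence, for $j\in\mathbb N$,
$$j\in E\iff\cos(2\pi4^j\theta_E)\le0.$$
Tuples of natural numbers of a given length are coded by a polynomial $\nu$ obtained by iterating $(i,j)\mapsto(i+j)^2+i$. It maps such tuples injectively into $\mathbb N$, and $\nu(0)=0$.

**(D2)** On an open interval, let $r$ be a nonconstant affine function of $t$ vanishing at a point $t_0$. Let $F$ be locally absolutely continuous with $F(t_0)=0$. For locally absolutely continuous unknowns, the equations
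$$\dot Y_0=\dot FY_0,\quad \dot Y_1=-\dot FY_2,\quad \dot Y_2=\dot FY_1,$$
$$Y_0=1+r\hat Y_0,\quad Y_1=1+r\hat Y_1,\quad Y_2=r\hat Y_2$$
force $(Y_0,Y_1,Y_2)=(e^F,\cos F,\sin F)$. If $F$ is smooth, they have a smooth solution. Thus these three functions can be eliminated by adding unknowns and polynomial equations that are affine in the derivatives.

For the next lemma and Theorem 4, let $I=[-1,1]$ and $\rho(t)=1-t^2$.

**Lemma 2:** *There is a finite system of polynomial equations*
$$Q_i(t,\theta,\xi,\eta,X,\dot X)=0, \tag{5}$$
*with real parameters $\theta,\xi,\eta$, such that for every Suslin set $S\subset[0,1]^2$ some $\theta$ has the following two properties.*

*(a) If (5) has a locally absolutely continuous solution on $(-1,1)$, then $(\xi,\eta)\in S$.*

*(b) If $(\xi,\eta)\in S$, then (5) has a $C^\infty$ solution on $(-1,1)$.*

*Proof.* For $\omega=(\omega_0,\dots,\omega_6)$ write $q=\omega_0^2$ and $m=(\omega_1^2,\omega_2^2,\omega_3^2)$. For $\zeta\in\mathbb R^3$ put
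$$\begin{aligned}\Psi(\theta,\zeta,k,\omega)={}&\sum_{i=0}^3\sin^2(\pi\omega_i^2)+\big(\omega_4-4^{\nu(k,q,m)}\theta\big)^2\\&+\big(\cos2\pi\omega_4+\omega_5^2\big)^2+\big(|q\zeta-m|^2+\omega_6^2-1\big)^2 .\end{aligned}$$
Consider the following equations for functions $\gamma,k,\omega,\hat\omega,s$:
$$\dot\gamma=0,\qquad \rho k=t^2,\qquad \omega=t\hat\omega,\qquad k\,\Psi(\theta,(\xi,\eta,\gamma),k,\omega)=s\sin\pi k. \tag{6}$$
They imply $k(0)=0$ and $\omega(0)=0$. Every exponential, sine and cosine in (6) has as its argument a polynomial in $(k,\omega)$ vanishing at the origin. So (D2), with $r=t$, turns (6) into a polynomial system (5), and it suffices to prove (a) and (b) for (6).

By (F1), $S$ is the projection of a set $G=\bigcap_{j\ge1}U_j\subset[0,1]^3$ with each $U_j$ open in $\mathbb R^3$. Let $E$ be the set of numbers $\nu(j,q,m)$ such that $j,q$ are positive integers, $m\in\mathbb N^3$, and the closed ball with center $m/q$ and radius $1/q$ lies in $U_j$. Take $\theta=\theta_E$.

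(a) The point $\zeta=(\xi,\eta,\gamma)$ is constant. The equations without derivatives hold everywhere by continuity. For every integer $j\ge1$ there is a time at which $k=j$, and at that time $\Psi=0$. Then $q$ and the components of $m$ are natural numbers, $\nu(j,q,m)\in E$ by (D1), and $|q\zeta-m|\le1$. Hence $\zeta\in U_j$. It follows that $\zeta\in G$ and $(\xi,\eta)\in S$.

(b) Choose $\gamma$ with $\zeta=(\xi,\eta,\gamma)\in G$. Given $j\ge1$, take a large integer $q$ and a lattice point $m\in\mathbb N^3$ nearest to $q\zeta$. Then $|q\zeta-m|<1$ and $\nu(j,q,m)\in E$. So $\Psi(\theta,\zeta,j,\omega^j)=0$ for some $\omega^j$.

Put $k=t^2/\rho$. The times at which $k$ is an integer have no accumulation point in $(-1,1)$. We may therefore choose a smooth $\omega$ with $\omega(0)=0$ and $\omega(t)=\omega^j$ whenever $k(t)=j\ge1$. Then $\hat\omega=\omega/t$ is smooth. The function $s=k\Psi/\sin\pi k$ is smooth near $t=0$. It is smooth elsewhere because the other zeros of $\sin\pi k(t)$ are simple and $\Psi$ vanishes at them. □

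For a polynomial $H(t,x,v)\ge0$, consider the following problem.

**(IP$_{\theta,\xi}$):** Minimize $J(x)=-\frac34\int_{-1}^1x_3\,dt$ subject to
$$x(-1)=x(1)=(\theta,\xi,0,\dots,0),\qquad \int_{-1}^1H(t,x,\dot x)\,dt=0.$$

This is a problem (CEP) with one more coordinate $x_0$, the end conditions $x_0(\pm1)=0$, and the single constraint $\dot x_0-H=0$. The velocity gradient of this constraint never vanishes. At a feasible arc its linearization is $\delta x\mapsto\delta\dot x_0$, which has closed range.

**Theorem 4 (Universality):** *There is a polynomial $H\ge0$ with the following property. For every Suslin set $S\subset[0,1]^2$ there is a $\theta$ such that, for all $\xi\in[0,1]$ and every class of arcs between $C^1$ and $W^{1,1}$, the set of values of $-J$ on the feasible arcs of (IP$_{\theta,\xi}$) is*
$$\{0\}\cup\{\eta:(\xi,\eta)\in S\}.$$
*The constant arc is feasible, and each value $\eta>0$ in this set is taken by a feasible $C^1$ arc with $|\dot x|\le3\eta$.*

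*Proof.* Write $x=(x_1,x_2,x_3,\sigma,\varepsilon,u,Z)$, where $u\in\mathbb R^2$ and $Z$ has the dimension of $X$ in Lemma 2. Fix an integer $D>2\max_i\deg Q_i$. Let $H$ be the sum of the squared differences between the two sides of the equations
$$\dot x_1=0,\qquad\dot x_2=0,\qquad\rho\dot x_3=\dot\rho x_3, \tag{7}$$
$$\dot\varepsilon=-t\sigma^2,\qquad|u|^2=\varepsilon^2,\qquad|\dot u|^2=\dot\varepsilon^2+x_3^2, \tag{8}$$
$$(\varepsilon\rho)^D\,Q_i\Big(t,x_1,x_2,\frac{x_3}\rho,\frac Z\varepsilon,\frac{\varepsilon\dot Z-\dot\varepsilon Z}{\varepsilon^2}\Big)=0. \tag{9}$$
The left sides of (9) are polynomials divisible by $\varepsilon$. In particular, the constant arc is feasible. Given $S$, take $\theta$ from Lemma 2.

Let $x\in W^{1,1}$ be feasible. By (7), $x_1=\theta$, $x_2=\xi$ and $x_3=\eta\rho$ for a constant $\eta$, and then $J(x)=-\eta$. Suppose that $\eta\ne0$. On the set $\{\varepsilon=0\}$ we have $u=0$, hence $\dot u=0$ almost everywhere on it. The last equation of (8) shows that this set has measure zero.

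By the first equation of (8), $\varepsilon$ is nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$. It vanishes at $\pm1$, so an interior zero would make it vanish on an interval. Hence $\varepsilon>0$ throughout $(-1,1)$. Now $X=Z/\varepsilon$ is a locally absolutely continuous solution of (5), and so $(\xi,\eta)\in S$.

Conversely, let $(\xi,\eta)\in S$ with $\eta>0$, and let $X$ be a smooth solution of (5). For $0\le t<1$ put
$$\mu(t)=\min\Big\{\eta,\ \min_{|s|\le t}\Big(\frac{\eta\rho(s)}{1+|X(s)|+|\dot X(s)|}\Big)^{1/2}\Big\}.$$
This function is positive, continuous and nonincreasing, and it tends to $0$ as $t\to1$. On $(-1,1)$ define $x_1=\theta$, $x_2=\xi$, $x_3=\eta\rho$, $\sigma(t)=\int_{|t|}^1s\mu(s)\,ds$, and
$$\varepsilon(t)=\int_{|t|}^1s\sigma(s)^2ds,\qquad u=\varepsilon(\cos\vartheta,\sin\vartheta),\qquad\vartheta(t)=\int_0^t\frac{x_3}\varepsilon\,ds. \tag{10}$$
Finally put $Z=\varepsilon X$. Then (7)–(9) hold. Moreover,
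$$|\dot\sigma|\le\eta,\qquad \max(\varepsilon,|\dot\varepsilon|)\le\sigma^2\le\mu(|t|)^2.$$
Hence $\varepsilon$, $|\dot\varepsilon|$, $|Z|$ and $|\dot Z|$ are at most $\eta\rho$, and $|\dot u|^2\le2\eta^2\rho^2$. The arc therefore extends to a $C^1$ arc on $I$ with the required end points. Adding the contributions of $x_3,\sigma,\varepsilon,u,Z$ gives $|\dot x|^2\le(4+1+1+2+1)\eta^2=9\eta^2$. □

By a *Borel multiplier rule* we mean a condition of the form "there is a $\lambda\in Y$ with $(\tau,\lambda)\in\Gamma$", with $Y$ and $\Gamma$ as in Section 2. It may involve derivatives of the data of all orders. Weak local minima are taken in the norm $\|x\|_\infty+\|\dot x\|_\infty$.

**Corollary 2:** *Fix any class of arcs between $C^1$ and $W^{1,1}$. Every function $\phi:[0,1]\to[-1,0]$ with Suslin epigraph is the value function $\xi\mapsto V(\theta,\xi)$ of (IP$_{\theta,\xi}$) for some $\theta$, with all minima attained. Furthermore, there is a $\theta$ for which the family indexed by $\xi\in[0,1]$ has the following properties.*

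*(a) Every Borel dual satisfying weak duality has a gap of at least $1$ at some $\xi$ for which the constant arc is optimal.*

*(b) No Borel multiplier rule is both necessary for the constant arc to be a global minimum and sufficient for it to be a weak local minimum.*

*(c) The unconstrained integral $\int_I\{H+(x_3-\rho)^2\}\,dt$, with the same end points, attains its infimum for a set of $\xi$ that is not Borel.*

*Proof.* For the first assertion take $S=\{(\xi,\eta)\in[0,1]^2:\phi(\xi)\le-\eta\}$.

For the others take $S=S_0\times[0,1]$, with $S_0$ as in (F1). If $\xi\notin S_0$, the constant arc is a global minimum and $V=0$. If $\xi\in S_0$, then $V=-1$, and the arcs of Theorem 4 with $\eta\downarrow0$ show that the constant arc is not a weak local minimum. Lemma 1 gives (a). A rule as in (b) would represent $[0,1]\setminus S_0$ as the projection of a Borel set, which is impossible.

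For (c), take $x_1=\theta$, $x_2=\xi$, $x_3=\rho$, $\sigma=\delta\rho$ with $\delta>0$, and $Z=0$. Define $\varepsilon$ and $u$ by (10). This $C^1$ arc satisfies (7) and (8), and the left sides of (9) tend uniformly to zero as $\delta\to0$. So the infimum is $0$ for every $\xi$. By Theorem 4 it is attained exactly when $(\xi,1)\in S$, that is, when $\xi\in S_0$. □

When the velocities are bounded and enter the equality constraints affinely, a feasible problem of the kind below has an optimal Lipschitz arc. The same devices show that such arcs can be very far from piecewise smooth.

**Theorem 5 (Corners of optimal arcs):** *There is a polynomial map $h(t,x,v)$, affine in $v$, with the following property. For every compact nowhere dense set $K\subset[0,1]$ there is a $\theta$ such that the problem of minimizing $-\int_0^1x_2\,dt$ over Lipschitz arcs, subject to*
$$h(t,x,\dot x)=0,\qquad|\dot x|^2\le1,\qquad x(0)=x(1)=(\theta,0,\dots,0),$$
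*has an optimal arc. For every optimal arc, each point of $K$ is a limit of points at which the arc is not differentiable.*

*Proof.* Write $x=(x_1,\varepsilon,Z)$, so that $x_2=\varepsilon$. For unknowns $\delta,s,\omega_0,\dots,\omega_3$ put
$$q=\omega_0^2,\qquad m=\omega_1^2,\qquad\tau=qt-m,\qquad r=3\tau-1,$$
and consider the equations
$$\dot\delta=0,\qquad\dot\omega_i=0,\qquad\varepsilon=\delta^2\tau(1-\tau), \tag{11}$$
$$\sin^2\pi rq+\sin^2\pi rm+\big(\omega_2-4^{r\nu(q,m)}x_1\big)^2+\big(\cos2\pi r\omega_2+\omega_3^2\big)^2=(r-1)s. \tag{12}$$
Make (12) polynomial by the equations of (D2), and collect all unknowns other than $x_1,\varepsilon$ in a vector $X$. Substitute $X=Z/\varepsilon$, and multiply by a power of $\varepsilon$ large enough to give polynomials divisible by $\varepsilon$. These, together with $\dot x_1$, are the components of $h$. They are affine in $\dot x$. Take $\theta=\theta_E$, where
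$$E=\{\nu(q,m):q,m\in\mathbb N,\ q\ge1,\ [m/q,(m+1)/q]\cap K=\emptyset\}.$$

The constant arc is feasible. The constraints are preserved under uniform convergence of arcs with weak\* convergence of velocities. So an optimal arc exists by compactness.

Let $x$ be feasible and let $O$ be a component of $\{\varepsilon\ne0\}$. Since $\varepsilon$ vanishes at both ends of $O$, (11) gives $q>0$, $O=(m/q,(m+1)/q)$ and $\varepsilon>0$ on $O$. On $O$ the function $r$ runs through $(-1,2)$, so (D2) applies and (12) holds. Evaluating (12) at $r=1$ and using (D1) gives $q,m\in\mathbb N$ and $\overline O\cap K=\emptyset$. All components of $X$ extend smoothly to $\overline O$, so $Z$ vanishes at the ends of $O$. Consequently, replacing $Z$ by $0$ on $\{\varepsilon=0\}$ preserves feasibility and the objective.

Now let $x$ be optimal, and suppose that $\varepsilon$ vanishes on an interval. This interval contains some $[m/q,(m+1)/q]$ with $\nu(q,m)\in E$. On the latter, (11) and (12) have a smooth solution for every $\delta>0$, and the velocity of $(\varepsilon,\varepsilon X)$ is $O(\delta^2)$. After the replacement just described, we can insert this solution with $\delta$ small and lower the objective. This is a contradiction, so $\{\varepsilon>0\}$ is dense.

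Every interval around a point of $K$ therefore meets some component $O$. Since $\overline O\cap K=\emptyset$, it contains an end point of $O$ lying in $(0,1)$. At that end point the nonnegative function $\varepsilon$ vanishes and has a nonzero one-sided derivative, so it is not differentiable. □

The set $K$ may have measure arbitrarily close to $1$. The equality constraints can also be absorbed into the polynomial control-affine system $\dot x=v$, $\dot w=h(t,x,v)$, $\dot x_0=|w|^2$, $|v|\le1$, by prescribing zero end values for $w$ and $x_0$. This gives the comparison with [17] made in the introduction.

## 5. PROBLEMS WITH NATURAL BOUNDARY VALUES

Let (CEP$_N$) be the problem obtained from (CEP) by deleting the end conditions.

**Theorem 6 (Natural boundary values):** *The optimal values and gap statements of Theorems 1 and 2 are unchanged when the end conditions are deleted, and Corollary 1 holds for (CEP$_N$).*

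*Proof.* The proofs that $V(K)=1$ for countable $K$, and that $V(A)=1$ for well-ordered $A$, used only (1) and (2). The arcs with objective value $0$ remain feasible. So the value functions of both families are unchanged, and the gap statements follow as before.

For $p>1$, repeat the proof of Theorem 3 with $X_k=\{x:|x(a)|\le k,\ \|\dot x\|_p\le k\}$ and $\Phi_k(\lambda)=\min_{X_k}\ell_\lambda$. This function is again continuous in $\lambda$. □

## 6. NONLINEAR PROGRAMMING PROBLEMS

The negative results have no counterpart for the static problem.

**(NP):** Minimize $f(x)$ subject to $g(x)\le0$, $h(x)=0$, $x\in\mathbb R^n$.

For continuous data put
$$\Phi_k(N)=\min_{|x|\le k}\big\{f(x)+N\big(|g^+(x)|^2+|h(x)|^2\big)\big\},\qquad N\ge0.$$
By compactness, $\Phi_k(N)$ increases, as $N\to\infty$, to the infimum of $f$ over the feasible points with $|x|\le k$. Hence maximizing $\limsup_k\Phi_k(N_k)$ over sequences $(N_k)$ is a gap-free Borel dual of (NP), with no convexity or regularity assumed. For polynomial data, the value is even a semialgebraic function of the coefficients, by the Tarski–Seidenberg theorem.

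Thus gap-free Borel duality without a regularity condition holds in nonlinear programming, but does not extend to continuous programming over piecewise smooth or absolutely continuous arcs. Our convex examples have smooth coefficients that are not real analytic, and our polynomial examples are not convex. Whether problems that are both convex and polynomial have a gap-free Borel dual over $PS$ or $W^{1,1}$ is not decided here.
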